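# A sharp computational threshold for Fréchet regression on the Bures–Wasserstein manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet regression predicts a covariance matrix by minimizing a sum of squared Bures–Wasserstein distances whose weights take both signs. Existing algorithms are guaranteed only to reach stationary points. We determine when a global minimizer can be computed. Suppose that the eigenvalues of the responses lie in $[1,\kappa]$, and let $\rho_*=2\kappa^{1/4}/(\kappa^{1/2}-1)$. If the query lies within Mahalanobis distance $\rho_*$ of the covariate mean, the objective is convex and can be minimized in polynomial time. Strictly inside this radius, mirror descent and Riemannian gradient descent converge to the unique minimizer at dimension-free linear rates. For every $\kappa>1$ and every larger radius, minimization to a small constant error per dimension is NP-hard. This holds even with one binary covariate and when every minimizer is positive definite with condition number at most two.

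*Some key words:* Computational threshold; Covariance regression; Mirror descent; NP-hardness; Optimal transport; Signed barycentre.

## 1. Introduction

Covariance matrices arise as responses in diffusion imaging (Dryden et al., 2009), brain connectivity and gene co-expression studies. Fréchet regression (Petersen & Müller, 2019) predicts such a response by a weighted barycentre of the training responses, using the weights of ordinary least squares. Xu & Li (2025a,b) developed estimation and testing theory for this predictor under the Bures–Wasserstein metric. That theory concerns the global minimizer of the barycentre objective, so it matters whether this minimizer can be found.

For nonnegative weights the computation is well understood. The objective is convex in the matrix entries (Bhatia et al., 2019), and a fixed-point iteration converges to its minimizer (Álvarez-Esteban et al., 2016). Chewi et al. (2020) proved a linear rate, and Altschuler et al. (2021) and Afham (2026) obtained dimension-free rates. Least-squares weights can be negative, and the objective is then a difference of convex functions. For this case Nguyen & Uribe (2026) gave a spectral condition under which a minimizer exists and showed that Riemannian gradient descent reaches stationary points. The difference-of-convex methods of Zhou & Uribe (2026) on manifolds, and of Gallouët et al. (2026) for general measures, also guarantee stationarity. On the negative side, Altschuler & Boix-Adserà (2022) proved that barycentres of discrete measures are NP-hard to compute, but their result does not cover covariance matrices.

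These results leave open whether the stationary points are global minimizers, and whether any efficient algorithm computes the predictor. We answer both questions in terms of the spectral range $\kappa$ of the responses and the Mahalanobis distance $\rho$ of the query. The problem is convex when $\rho$ is at most

$$
\rho_*(\kappa)=\frac{2\kappa^{1/4}}{\kappa^{1/2}-1},\tag{1}
$$

and it is NP-hard to approximate as soon as any larger distance is allowed. For example, $\rho_*(2)\approx5.74$, $\rho_*(4)\approx2.83$ and $\rho_*(16)=4/3$. Below the threshold we also obtain dimension-free optimization and estimation rates.

We write $\mathbb S^d_+$ and $\mathbb S^d_{++}$ for the positive semidefinite and positive definite $d\times d$ matrices, and $\preceq$ for the Loewner order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. Gradients and convexity refer to the Euclidean structure $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The diagonal part of $S$ is $\operatorname{dg}S$, and $w^\pm=\max(\pm w,0)$.

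## 2. Fréchet regression with signed weights

### 2.1. General formulation

For $S\in\mathbb S^d_+$ and $Q\in\mathbb S^d_{++}$, let

$$
f_Q(S)=\operatorname{tr}\{(S^{1/2}QS^{1/2})^{1/2}\}=\|Q^{1/2}S^{1/2}\|_*,\qquad
W^2(S,Q)=\operatorname{tr}S+\operatorname{tr}Q-2f_Q(S).
$$

The Bures–Wasserstein distance $W(S,Q)$ equals the minimum of $\|Y-Y'\|_{\rm F}$ over square matrices with $YY^\top=S$ and $Y'Y'^\top=Q$ (Bhatia et al., 2019).

The data are $(X_i,Q_i)\in\mathbb R^p\times\mathbb S^d_{++}$ for $i=1,\ldots,n$. Let $\bar X$ be the covariate mean, and suppose that $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$ is invertible. The prediction at a query $x$ minimizes

$$
F(S)=\sum_{i=1}^n w_iW^2(S,Q_i),\qquad
w_i=\frac1n\{1+(x-\bar X)^\top\hat\Sigma^{-1}(X_i-\bar X)\}.\tag{2}
$$

The weights sum to one, so

$$
F(S)=F(0)+\operatorname{tr}S-2g(S),\qquad g=\sum_i w_if_{Q_i}.
$$

Since $g$ is continuous and homogeneous of degree $1/2$, the minimum over $\mathbb S^d_+$ is attained and equals the infimum over $\mathbb S^d_{++}$.

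Put $\rho^2=(x-\bar X)^\top\hat\Sigma^{-1}(x-\bar X)$. Expanding the square and applying the Cauchy–Schwarz inequality gives

$$
n\sum_i w_i^2=1+\rho^2,\qquad \sum_i|w_i|\le L:=(1+\rho^2)^{1/2}.\tag{3}
$$

### 2.2. Transport maps and a comparison lemma

For $S\succ0$, the equation $TST=Q$ has a unique positive definite solution, the optimal transport map

$$
T_S^Q=Q^{1/2}(Q^{1/2}SQ^{1/2})^{-1/2}Q^{1/2}.
$$

It satisfies $\nabla f_Q(S)=T_S^Q/2$ and $f_Q(S)=\operatorname{tr}(T_S^QS)$ (Bhatia et al., 2019). Hence $\nabla F(S)=I-\bar T_S$, where $\bar T_S=\sum_iw_iT_S^{Q_i}$.

The following comparison is used on both sides of the threshold.

**Lemma 1.** *If $Q\succeq P\succ0$, then $f_P$ and $f_Q-f_P$ are concave on $\mathbb S^d_+$, and $T_S^Q\succeq T_S^P\succ0$ for all $S\succ0$.*

Together with the identity $f_{a^2Q}=af_Q$ for $a>0$, the lemma lets positively weighted responses absorb negatively weighted ones. Xu & Li (2025b) used monotonicity and homogeneity in this way for a design with diagonal responses, working with the gap $\sum_u(S_{uu}Q_{uu})^{1/2}-f_Q(S)$. Lemma 1 compares Hessians and needs no commutativity. Its proof uses a resolvent integral, as in Bhatia et al. (2018).

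### 2.3. Assumptions

**Assumption 1.** There are $B\in\mathbb S^d_{++}$ and $\kappa>1$ such that $B\preceq Q_i\preceq\kappa B$ for all $i$.

The case $B=I$ bounds the eigenvalues of the responses. A general $B$ allows responses that are ill-conditioned but comparable with one another. Define

$$
m=\frac{\sqrt\kappa+1-L(\sqrt\kappa-1)}2,\qquad
M=\frac{\sqrt\kappa+1+L(\sqrt\kappa-1)}2.\tag{4}
$$

Then $m$ has the sign of $\rho_*(\kappa)-\rho$. When $m>0$ we write $\chi=M/m$.

**Property 1.** *Under Assumption 1, the functions $g-mf_B$ and $Mf_B-g$ are concave, and $mT_S^B\preceq\bar T_S\preceq MT_S^B$ for all $S\succ0$.*

To see this, let $\nu=\sum_iw_i^-$ and write

$$
\begin{aligned}
g-\{1-\nu(\sqrt\kappa-1)\}f_B&=\sum_iw_i^+(f_{Q_i}-f_B)+\sum_iw_i^-(f_{\kappa B}-f_{Q_i}),\\
\{\sqrt\kappa+\nu(\sqrt\kappa-1)\}f_B-g&=\sum_iw_i^+(f_{\kappa B}-f_{Q_i})+\sum_iw_i^-(f_{Q_i}-f_B).
\end{aligned}
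$$

By Lemma 1, $f_B$ and every summand on the right are concave with positive semidefinite gradient. Since $\nu\le(L-1)/2$ by (3), the property follows.

The next design attains equality in (3).

**Example 1 (two groups).** Let $\nu>0$ be rational and $x=1+2\nu$. Take $X_i\in\{-1,1\}$ with $\bar X=1/x$. Then $\hat\Sigma=1-x^{-2}$ and $w_i=xX_i/n$. The two groups have total weights $1+\nu$ and $-\nu$, and $\rho^2=4\nu(1+\nu)$. In particular, $\rho>\rho_*(\kappa)$ if and only if $\nu>1/(\sqrt\kappa-1)$.

## 3. Algorithms and computational theory

### 3.1. Convexity up to the threshold

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\rho\le\rho_*(\kappa)$, then $F$ is convex on $\mathbb S^d_+$. For rational input and $0<\varepsilon<1$, a matrix $S\succ0$ with $F(S)\le\min F+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii) If $\rho<\rho_*(\kappa)$, then $F$ has a unique minimizer $\hat S$. It is positive definite, it is the only stationary point, and*

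$$
F(S)-F(\hat S)\ge\chi^{-1}W^2(S,\hat S)\qquad(S\in\mathbb S^d_+).\tag{5}
$$

**Remark 1.** The proofs of Theorems 1 and 2 use only Property 1 and $\sum_iw_i=1$. They therefore cover other signed weights, including local linear weights, with $L$ replaced by $\sum_i|w_i|$. For $B=I$, comparing each response with its own extreme eigenvalues gives Property 1 with

$$
m=\sum_i\{w_i^+\lambda_{\min}(Q_i)^{1/2}-w_i^-\lambda_{\max}(Q_i)^{1/2}\},
$$

and with $M$ obtained by interchanging $\lambda_{\min}$ and $\lambda_{\max}$. Positivity of this $m$ is the spectral dominance condition of Nguyen & Uribe (2026). Thus their existence condition already implies uniqueness and global linear convergence.

### 3.2. Global convergence of first-order methods

We consider two iterations. The first is mirror descent with potential $-2f_B$:

$$
Z_0=M^{-1}I,\qquad S_t=Z_t^{-1}BZ_t^{-1},\qquad Z_{t+1}=Z_t+M^{-1}(I-\bar T_{S_t}).\tag{6}
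$$

The second is Riemannian gradient descent with step size $\eta$:

$$
S_{t+1}=\{I+\eta(\bar T_{S_t}-I)\}\,S_t\,\{I+\eta(\bar T_{S_t}-I)\}.\tag{7}
$$

Each step evaluates $n$ transport maps, and neither method needs a projection.

**Theorem 2.** *Suppose that Assumption 1 holds and $\rho<\rho_*(\kappa)$.*

*(i) Iteration (6) is well defined, and for $t\ge1$,*

$$
F(S_t)-F(\hat S)\le(1-\chi^{-1})^t\,W^2(S_0,\hat S).
$$

*(ii) Let $B=I$, $0<\eta\le1/(7\chi)$ and $(m/3)^2I\preceq S_0\preceq M^2I$. Then the iterates of (7) satisfy the same spectral bounds, and*

$$
F(S_t)-F(\hat S)\le\Bigl(1-\frac{\eta}{4\chi^2}\Bigr)^t\{F(S_0)-F(\hat S)\}.
$$

Decreasing $m$ and increasing $M$ preserves Property 1. Part (ii) therefore covers every positive definite starting point after the constants are adjusted.

**Remark 2.** Some restriction on $\eta$ is necessary. In Example 1, give the positive group the response $I_2$ and the negative group the response $\operatorname{diag}(1,\kappa)$. For $m>0$ we have $\hat S=\operatorname{diag}(1,m^2)$. Differentiating (16) below shows that the linearization of (7) at $\hat S$ multiplies the off-diagonal entry by

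$$
1-\eta\,\frac{(1+m^2)(1+\sqrt\kappa)}{(1+m)(1+m\sqrt\kappa)}.
$$

For the customary step $\eta=1$, this tends to $-\sqrt\kappa<-1$ as $m\downarrow0$. The minimizer is then an unstable fixed point, although the objective is convex.

The inequalities behind Theorem 2 also bound the estimation error.

**Corollary 1.** *Fix the covariates and a query with $\rho<\rho_*(\kappa)$. Let the $Q_i$ be independent, with $I\preceq Q_i\preceq\kappa I$ almost surely. Then $\mathbb EF$ has a unique minimizer $S^\circ$, and*

$$
\mathbb E\,W^2(\hat S,S^\circ)\le\frac{4\chi^3(1+\rho^2)}{n}\max_i\mathbb E\,W^2(S^\circ,Q_i).
$$

Xu & Li (2025a) obtain a rate that is uniform in $x$, for fixed dimension, by assuming separation and curvature of the population objective. Corollary 1 is pointwise, but it needs neither assumption and its constant does not depend on $d$.

### 3.3. Hardness beyond the threshold

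For $\bar\rho>\rho_*(\kappa)$, let $\mathcal I(\kappa,\bar\rho)$ be the class of rational instances with the following properties:

- the design is that of Example 1, with $\rho\le\bar\rho$;
- $I\preceq Q_i\preceq\kappa I$ for all $i$;
- every minimizer of $F$ over $\mathbb S^d_+$ is positive definite, with condition number at most two.

**Theorem 3.** *For every $\kappa>1$ and $\bar\rho>\rho_*(\kappa)$ there is $\varepsilon>0$ such that the following hold, already for instances in $\mathcal I(\kappa,\bar\rho)$ with $n=O(d)$.*

*(i) It is NP-hard to find $S\succeq0$ with $F(S)\le\min F+\varepsilon d$. It is also NP-hard to find $S\succeq0$ with $W^2(S,\hat S)\le\varepsilon d$ for some minimizer $\hat S$.*

*(ii) For every power of two $d\ge4$, some instance has at least $2^{d/2}$ positive definite local minimizers, one of which has value at least $\min F+\varepsilon d$.*

The objective is of size $O(d)$ on the relevant matrices, so part (i) excludes a polynomial-time approximation scheme for $F/d$ unless P = NP. Theorems 1 and 3 together show that (1) is the exact threshold for every $\kappa$.

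**Remark 3.** Beyond $\rho_*$, a minimizer can be singular even when $d=1$. The third property of $\mathcal I(\kappa,\bar\rho)$ shows that hardness persists when this degeneracy is excluded. Theorem 3 is a worst-case statement, and does not assert hardness for data drawn from a correctly specified model.

The reduction is from maximum cut. Each vertex receives two diagonal entries, and signed weights create two wells for this pair. Further responses reward adjacent vertices for choosing different wells. A negatively weighted family forces every minimizer to be exactly diagonal. Finally, two scalar responses whose contributions cancel place the instance just beyond the threshold.

## Supplementary material

The appendices after the references contain the proofs of all theorems and of Corollary 1, followed by the technical lemmas.

## A. Proof of Theorem 1

**Part (i).** Since $m\ge0$, Property 1 and Lemma 1 show that $g=(g-mf_B)+mf_B$ is concave. Hence $F$ is convex.

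Choose an integer $c_0\ge\max\{1,\sum_i|w_i|\,\|Q_i\|^{1/2}\}$ of polynomial bit length. The nuclear-norm formula for $f_Q$ and the inequality $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ give

$$
|g(S)|\le c_0(d\operatorname{tr}S)^{1/2},\qquad |g(S)-g(S')|\le c_0d\,\|S-S'\|^{1/2}.\tag{8}
$$

Comparison with $S=0$ shows that every minimizer has trace at most $4c_0^2d$. It therefore suffices to minimize $t$ over the bounded convex set

$$
\{(S,t):S\succeq0,\ \operatorname{tr}S\le4c_0^2d,\ F(S)-F(0)\le t\le9c_0^2d\}.
$$

By (8), this set contains the ball of radius $1/2$ about $(I,17c_0^2d/2)$. The value $f_Q(S)$ is the sum of the square roots of the eigenvalues of $QS$, so it can be computed to any given number of bits in polynomial time. With (8), this gives a polynomial-time weak membership oracle.

Linear functions can be weakly optimized in oracle-polynomial time over a convex body given by such an oracle and by known inner and outer balls (Grötschel et al., 1988, §4.3). Run that algorithm with tolerance $\delta<1$ and add $2\delta I$ to the matrix it returns. The result is positive definite. By (8), its error is at most $\delta^{1/2}$ times a polynomial in $c_0$ and $d$. A choice of $\delta$ with polynomially many bits proves the claim.

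**Part (ii).** For $S\succ0$, $S'\succeq0$ and $Z=T_S^B$, the Bregman divergence of $-2f_B$ is

$$
D(S',S)=2f_B(S)-2f_B(S')+\langle Z,S'-S\rangle
=\operatorname{tr}(ZS')+\operatorname{tr}(Z^{-1}B)-2f_B(S').
$$

Property 1 yields

$$
mD(S',S)\le F(S')-F(S)-\langle\nabla F(S),S'-S\rangle\le MD(S',S).\tag{9}
$$

For $Z\succ0$ put $S(Z)=Z^{-1}BZ^{-1}$, so that $T^B_{S(Z)}=Z$. Let $\Psi(Z)=Z+M^{-1}(I-\bar T_{S(Z)})$. By Property 1,

$$
M^{-1}I\preceq\Psi(Z)\preceq(1-m/M)Z+M^{-1}I.
$$

Thus the continuous map $\Psi$ sends $\{Z:M^{-1}I\preceq Z\preceq m^{-1}I\}$ into itself. Brouwer's theorem gives a fixed point $\hat Z$ in this set, and $\hat S=S(\hat Z)$ is positive definite and stationary. By (9) and Lemma 4,

$$
F(S)-F(\hat S)\ge mD(S,\hat S)\ge(m/M)W^2(S,\hat S).
$$

This proves (5) and uniqueness. By convexity, every stationary point is a minimizer. ∎

## B. Proof of Theorem 2

**Part (i).** We have $Z_{t+1}=\Psi(Z_t)$, so the iterates are positive definite. The remaining argument is the relative smoothness argument of Lu et al. (2018). The definition of $D$ and (6) give

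$$
\langle\nabla F(S_t),S_{t+1}-\hat S\rangle=M\{D(\hat S,S_t)-D(\hat S,S_{t+1})-D(S_{t+1},S_t)\}.
$$

Apply the upper bound in (9) to $(S_{t+1},S_t)$ and the lower bound to $(\hat S,S_t)$. This gives

$$
0\le F(S_{t+1})-F(\hat S)\le(M-m)D(\hat S,S_t)-MD(\hat S,S_{t+1}).
$$

Hence $D(\hat S,S_t)$ contracts by the factor $1-\chi^{-1}$ at each step, and

$$
F(S_t)-F(\hat S)\le(1-\chi^{-1})^tMD(\hat S,S_0).
$$

Since $Z_0=M^{-1}I$ and $S_0=M^2B$, we have $MD(\hat S,S_0)=W^2(\hat S,S_0)$.

**Part (ii).** Suppose that $R=S^{1/2}$ has its eigenvalues in $[m/3,M]$. Put

$$
H=\bar T_S-I,\qquad K=I+\eta H,\qquad S_+=KSK,\qquad\gamma=\|HR\|_{\rm F}.
$$

Since $B=I$, we have $mR^{-1}\preceq\bar T_S\preceq MR^{-1}$ and

$$
D(S',S)=\operatorname{tr}(R^{-1}S')-2\operatorname{tr}S'^{1/2}+\operatorname{tr}R=\|R^{-1/2}(S'^{1/2}-R)\|_{\rm F}^2.
$$

*Lower spectral bound.* We have $K\succeq K_0:=(1-\eta)I+\eta mR^{-1}\succeq(1-\eta)I$. Therefore

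$$
K^{-2}\preceq(1-\eta)^{-1}K^{-1}\preceq(1-\eta)^{-1}K_0^{-1}.
$$

For $r\ge m/3$,

$$
(1-\eta)\{(1-\eta)r^2+\eta mr\}\ge(m/3)^2(1-\eta)(1+2\eta)\ge(m/3)^2.
$$

Since $K_0$ commutes with $S$, it follows that $(m/3)^2K^{-2}\preceq S$. Equivalently, $S_+\succeq(m/3)^2I$.

*Upper spectral bound.* The scalar inequality $k^{-2}\ge3-2k$ for $k>0$ gives

$$
K^{-2}\succeq I-2\eta H\succeq I-2\eta(MR^{-1}-I).
$$

The convex function $r^2/M^2+2\eta(M/r-1)$ equals $1$ at $r=M$. At $r=m/3$ it is at most $1/9+6/7<1$. Hence $K^{-2}\succeq S/M^2$, and $S_+\preceq M^2I$.

*Descent.* Since $-H\preceq I$,

$$
\langle\nabla F(S),S_+-S\rangle=-2\eta\gamma^2-\eta^2\langle H,HSH\rangle\le(-2\eta+\eta^2)\gamma^2.
$$

Also $\operatorname{tr}S_+^{1/2}=\|KR\|_*\ge\operatorname{tr}(KR)$, so

$$
D(S_+,S)\le\eta^2\operatorname{tr}(R^{-1}HSH)\le3\eta^2\gamma^2/m.
$$

By (9) and $\eta(1+3\chi)\le1$,

$$
F(S_+)\le F(S)-\eta\gamma^2.\tag{10}
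$$

*Gradient domination.* By Appendix A, $\hat S^{1/2}=\hat Z^{-1}$ has its eigenvalues in $[m,M]$. Put $E=\hat S^{1/2}-R$ and $D=D(\hat S,S)=\|R^{-1/2}E\|_{\rm F}^2$. Then $\|E\|\le M$ and $\hat S-S=RE+ER+E^2$. Consequently,

$$
\langle H,\hat S-S\rangle\le\gamma\bigl(2\|E\|_{\rm F}+\|R^{-1}E^2\|_{\rm F}\bigr)
\le\gamma\sqrt D\,\bigl(2\sqrt M+M\sqrt{3/m}\bigr)\le4\gamma M\sqrt{D/m}.
$$

The lower bound in (9) now gives

$$
F(S)-F(\hat S)\le4\gamma M\sqrt{D/m}-mD\le4\chi^2\gamma^2.\tag{11}
$$

Combining (10) and (11) and iterating proves the theorem. ∎

## C. Proof of Corollary 1

The constants (4) are deterministic, and Property 1 is preserved under expectation. Appendix A therefore applies to $\mathbb EF$. It gives a unique minimizer $S^\circ$, with $m^2I\preceq S^\circ\preceq M^2I$ and $\mathbb E\bar T_{S^\circ}=I$.

The matrices $Y_i=(T_{S^\circ}^{Q_i}-I)(S^\circ)^{1/2}$ are independent. They satisfy $\|Y_i\|_{\rm F}^2=W^2(S^\circ,Q_i)$ and $\sum_iw_i\mathbb EY_i=0$. Applying (5) and (11) at $S^\circ$ gives

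$$
\mathbb EW^2(\hat S,S^\circ)\le4\chi^3\,\mathbb E\Bigl\|\sum_iw_i(Y_i-\mathbb EY_i)\Bigr\|_{\rm F}^2
\le4\chi^3\sum_iw_i^2\,\mathbb E\|Y_i\|_{\rm F}^2.
$$

The result follows from (3). ∎

## D. Proof of Theorem 3

We use the following result of Berman & Karpinski (1999). There is $\theta\in(0,1/2)$ such that it is NP-hard to estimate, to additive error $\theta N$, the maximum cut size $\mathrm{MC}$ of a graph with $N$ vertices and maximum degree three. Parallel edges cause no difficulty below.

By adding isolated vertices and halving $\theta$, we may assume that $N$ is a power of two. Put $d=2N$, and associate coordinates $u$ and $u'=N+u$ with vertex $u$. Every constant chosen below depends only on $\kappa$ and $\bar\rho$.

**Step 1: a function with two wells.** For $a,b\ge0$ and $s>0$, define

$$
\begin{aligned}
e_s(a,b)&=\{(a+b)^2+s^2(a-b)^2\}^{1/2}-(a+b),\\
\phi(a,b)&=a^2+b^2-2\{a+b+c_1e_s(a,b)+c_2e_{2s}(a,b)\},
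\end{aligned}
$$

where $c_2=2/(3s^4)$ and $c_1=1.02/s^2-4c_2$.

**Lemma 2.** *For every sufficiently small $s>0$, the function $\phi$ has exactly two minimizers on $[0,\infty)^2$. They are $(a_0,b_0)$ and $(b_0,a_0)$, where $0.88<b_0<a_0<1.13$. If $\phi_0$ is the minimum value, there is $c>0$ such that $\phi-\phi_0$ is at least $c$ times the squared $\ell_\infty$ distance to the nearer minimizer.*

The proof is in Appendix D.1. We call these minimizers wells. Fix a rational $s\le1/4$ for which the lemma holds and $(1+2s)/(1-2s)\le\sqrt\kappa$. Set

$$
e_0=e_s(a_0,b_0)>0,\qquad\delta=\min\{0.01,(a_0-b_0)/3\},\qquad\omega=c\delta^2/2.
$$

Choose a rational $\mu$ with $0<\mu\le\min(c\delta/36,\ ce_0\theta/81)$.

**Step 2: the diagonal problem.** Let $\mathcal E$ be the edge set. For $r\in[0,\infty)^d$ define

$$
\Phi(r)=\sum_{u=1}^N\phi(r_u,r_{u'})-2\mu\sum_{\{u,v\}\in\mathcal E}e_s(r_u,r_v).
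$$

If every pair $(r_u,r_{u'})$ is at a well, the choice of wells defines a cut. In that case $\Phi(r)$ equals $N\phi_0$ minus $2\mu e_0$ times the size of the cut.

For general $r$, let $\delta_u$ be the $\ell_\infty$ distance from pair $u$ to its nearer well. The function $e_s$ is $3$-Lipschitz in each argument, and degrees are at most three. Moving pair $u$ to that well therefore lowers $\Phi$ by at least

$$
c\delta_u^2-18\mu\delta_u.\tag{12}
$$

This quantity is always at least $-81\mu^2/c\ge-\mu e_0\theta$. It is at least $\omega$ when $\delta_u\ge\delta$. Moving all the pairs in turn shows that

$$
\mathrm{MC}\le\frac{N\phi_0-\min\Phi}{2\mu e_0}\le\mathrm{MC}+\frac{\theta N}2.\tag{13}
$$

**Step 3: the matrix problem.** Let $U$ range over the $2d$ diagonal matrices whose diagonals are the rows of the Sylvester–Hadamard matrix of order $d$ and their negatives. Write $\operatorname{av}$ for the average over $U$. Then $\operatorname{av}U=0$ and $\operatorname{av}USU=\operatorname{dg}S$.

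Partition $\mathcal E$ greedily into five matchings. Let $A_1,\ldots,A_5$ be their $d\times d$ adjacency matrices, and let $A_0$ be the adjacency matrix of the matching $\{\{u,u'\}:u\le N\}$. With $R=S^{1/2}$, define

$$
\begin{aligned}
h_{j,t}(S)&=\operatorname{av}\|(I+tUA_jU)R\|_*-\operatorname{tr}R,\\
h(S)&=\operatorname{av}\|(I+sU)R\|_*-\operatorname{tr}R,\\
g_1&=f_I+c_1h_{0,s}+c_2h_{0,2s}+\mu\sum_{j=1}^5h_{j,s},\\
G(S)&=\operatorname{tr}S-2g_1(S)+2\Lambda h(S),
\end{aligned}
$$

where $\Lambda>0$ is chosen in Step 4.

A $2\times2$ matrix $Y$ satisfies $\|Y\|_*^2=\|Y\|_{\rm F}^2+2|\det Y|$. Hence, if $R=\operatorname{diag}(r)$ and $0\le t<1$, then $h_{j,t}(S)$ is the sum of $e_t(r_u,r_v)$ over the edges of matching $j$. Also $h(S)=0$ for diagonal $S$. Thus

$$
G\{\operatorname{diag}(r)^2\}=\Phi(r).
$$

We can write $g_1(S)=\sum_{j=1}^8\beta_j\operatorname{av}f_{P_j}(USU)$. Here the $P_j$ are $I$, $(I+2sA_0)^2$ and $(I+sA_l)^2$ for $l=0,\ldots,5$, so $0\prec P_j\preceq4I$. The coefficients $\beta_j$ are rational, sum to one and do not depend on the graph. Put $C=2\sum_j|\beta_j|\ge2$.

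For $S\succeq0$ and $v=1,\ldots,d$, let

$$
r_v=S_{vv}^{1/2},\qquad o_v^2=\sum_{l\ne v}R_{vl}^2=r_v^2-R_{vv}^2.
$$

**Lemma 3.** *The following statements hold.*

*(i) $|g_1(S)-g_1(\operatorname{dg}S)|\le C\sum_v(r_v-R_{vv})$.*

*(ii) If $\|R\|\le C$, then $h(S)\ge s^2(8C)^{-1}\sum_vo_v^2$.*

*(iii) For every $\Lambda\ge0$, every global minimizer of $G$ satisfies $\|R\|\le C$.*

The proof is in Appendix D.2. The sum in (i) is the gap of Xu & Li (2025b) at $Q=I$. The bound in (iii) does not depend on $\Lambda$, which allows us to choose $\Lambda$ after $C$.

**Step 4: all minimizers are diagonal and well conditioned.** Put $\tau=\min\{1/2,\omega/(8C)\}$, and choose an integer $\Lambda$ with

$$
\Lambda s^2/(4C)\ge1+2C/\tau.
$$

If $r_v\ge\tau$, then $r_v-R_{vv}=o_v^2/(r_v+R_{vv})\le o_v^2/\tau$. Otherwise $r_v-R_{vv}<\tau$, and the pair containing $v$ is at distance at least $\delta$ from both wells.

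Let $k$ be the number of pairs with $\delta_u\ge\delta$, and obtain $\tilde r$ from $r$ by moving these pairs to their nearer wells. At most $2k$ coordinates satisfy $r_v<\tau$. Whenever $\|R\|\le C$, Lemma 3(i)–(ii) and (12) therefore give

$$
G(S)\ge\Phi(r)+\sum_vo_v^2-4C\tau k\ge\Phi(\tilde r)+\sum_vo_v^2+\frac{\omega k}2.\tag{14}
$$

The function $G$ is continuous and coercive, so it has a global minimizer. By Lemma 3(iii), (14) applies to every such minimizer. Since $\Phi(\tilde r)$ is itself a value of $G$, we must have $k=0$ and $o_v=0$ for all $v$. Every minimizer is thus diagonal with $0.87<r_v<1.14$. Its condition number is less than $(1.14/0.87)^2<2$, and $\min G=\min\Phi$.

**Step 5: realization as a regression problem.** The function $g_0=g_1-\Lambda h$ is a rational linear combination of nine averages of functions $f_P$. Each $P^{1/2}$ has its eigenvalues in $[1-2s,1+2s]$. Divide each $P$ by $(1-2s)^2$ and multiply its coefficient by $1-2s$. This gives

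$$
g_0=\sum_{j=1}^9\alpha_j\operatorname{av}f_{P_{j,U}},\qquad I\preceq P_{j,U}\preceq\kappa I,
$$

with rational matrices and with rational $\alpha_j$ that do not depend on the graph. Let $\alpha^\pm=\sum_j\alpha_j^\pm$.

Since $\bar\rho>\rho_*(\kappa)$, there is a rational $\nu>1/(\sqrt\kappa-1)$ with $4\nu(1+\nu)\le\bar\rho^2$. For $\zeta>0$ put

$$
\xi=\frac{1+\nu-\zeta\alpha^+}{\nu-\zeta\alpha^-}.
$$

As $\zeta\downarrow0$, we have $\xi\to1+1/\nu\in(1,\sqrt\kappa)$. Fix a rational $\zeta>0$ such that the numerator and denominator are positive and $1<\xi<\sqrt\kappa$. Use the following responses and weights.

| Response | Weight |
|---|---|
| $P_{j,U}$, for each $j$ and $U$ | $\zeta\alpha_j/(2d)$ |
| $I$ | $1+\nu-\zeta\alpha^+$ |
| $\xi^2I$ | $-(\nu-\zeta\alpha^-)$ |

The positive weights sum to $1+\nu$ and the negative weights to $-\nu$. Since $f_{\xi^2I}=\xi f_I$, the last two rows cancel in $g$. Hence $g=\zeta g_0$, and

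$$
F(\zeta^2S)=F(0)+\zeta^2G(S).\tag{15}
$$

For a fixed integer $q$, all the weights are integer multiples of $1/(2dq)$. Repeat each response so that every observation has weight $\pm1/(2dq)$, and let $X_i$ be the sign of its weight. Then $n=2dq(1+2\nu)$ and $\bar X=1/(1+2\nu)$. By Example 1, these are exactly the regression weights at $x=1+2\nu$, and $\rho\le\bar\rho$.

The construction takes polynomial time. By Step 4 and (15), the instance belongs to $\mathcal I(\kappa,\bar\rho)$.

**Step 6: proof of (i).** Suppose that we are given $S$ with $F(S)\le\min F+\varepsilon d$. Evaluating $F(S)$ to accuracy $\varepsilon d$ and using (15) estimates $\min\Phi$ to within $4\varepsilon N/\zeta^2$. By (13), we obtain $\mathrm{MC}$ to within

$$
\frac{\theta N}2+\frac{2\varepsilon N}{\mu e_0\zeta^2}.
$$

For a small constant $\varepsilon$, this is at most $3\theta N/4$. Replacing the constants $\phi_0$ and $e_0$ by fixed, sufficiently accurate rational approximations keeps the error below $\theta N$. This proves the first assertion.

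For the second assertion, the triangle inequality gives

$$
|F(S)-F(\hat S)|\le\sum_i|w_i|\,W(S,\hat S)\{W(S,\hat S)+2W(\hat S,Q_i)\}.
$$

Here $\sum_i|w_i|=1+2\nu$ and $W^2(\hat S,Q_i)\le\operatorname{tr}\hat S+\operatorname{tr}Q_i=O(d)$. Thus $W^2(S,\hat S)\le\varepsilon d$ implies an objective error of order $\varepsilon^{1/2}d$. Decreasing $\varepsilon$ reduces the second assertion to the first.

**Step 7: proof of (ii).** For each of the $2^N$ assignments of wells, consider the closed $\ell_\infty$ box of radius $\delta$ about the corresponding vector. These boxes are disjoint. By (12), a minimizer $r^\dagger$ of $\Phi$ over a box lies in its interior.

For $S$ near $\operatorname{diag}(r^\dagger)^2$, we have $\|R\|<2\le C$ and $k=0$, and $r$ lies in the same box. Then (14) gives $G(S)\ge\Phi(r)\ge\Phi(r^\dagger)$. Each box therefore supplies a positive definite local minimizer of $G$, and hence one of $F$.

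Take the graph to be a perfect matching, so that $\min\Phi\le N\phi_0-\mu e_0N$. On a box where all pairs choose the same well, (12) gives $\Phi\ge N\phi_0-\mu e_0\theta N$. By (15), the corresponding local minimum of $F$ exceeds the global minimum by at least $\zeta^2\mu e_0d/4$. ∎

### D.1. Proof of Lemma 2

For $(a,b)\ne(0,0)$, put $t=a+b$, $z=(a-b)/t$ and $y=z^2\in[0,1]$. Then

$$
\phi=\frac{t^2(1+y)}2-2t\psi(y),\qquad
\psi(y)=1+c_1\{(1+s^2y)^{1/2}-1\}+c_2\{(1+4s^2y)^{1/2}-1\}.
$$

We have $\psi(0)=1$ and $\psi'(0)=0.51$. Taylor expansion shows that, as $s\to0$,

$$
\psi\longrightarrow\psi_0(y)=1+0.51y-y^2\quad\text{in }C^2[0,1].
$$

Let $\ell(y)=\log\psi(y)-\frac12\log(1+y)$. Since $0.51\le\psi_0\le1.07$, the limit of $\ell''$ is at most $-2/1.07+1/2<-1.3$. For small $s$ we therefore have $\psi>0$ and $\ell''\le-1$ on $[0,1]$. We also have $\psi(y)/(1+y)\in[0.98,1.02]$ on $[0,0.01]$.

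Because $\ell'(0)=0.01$, the function $\ell$ has a unique maximizer $y_0$, and $0<y_0\le0.01$. Completing the square gives

$$
\phi=\frac{1+y}2\Bigl\{t-\frac{2\psi(y)}{1+y}\Bigr\}^2-2\exp\{2\ell(y)\}.
$$

The minimum is negative, whereas $\phi(0,0)=0$. The minimizers are therefore $(a_0,b_0)$ and $(b_0,a_0)$, where

$$
a_0,\ b_0=(1\pm\sqrt{y_0})\,\frac{\psi(y_0)}{1+y_0}\in[0.882,1.122].
$$

Since $y_0>0$ and $\ell''(y_0)<0$, the Hessian of $\phi$ in the coordinates $(t,z)$ is positive definite at both points. This proves the quadratic lower bound near the wells. The bound holds at infinity because $\phi=a^2+b^2-O(a+b)$. It holds on the remaining compact set by continuity, after decreasing $c$. ∎

### D.2. Proof of Lemma 3

**Part (i).** If $0\prec P\preceq4I$, Lemma 1 shows that $f_P$ and $2f_I-f_P$ are concave. Apply Jensen's inequality to both functions, using $\operatorname{av}USU=\operatorname{dg}S$ and $f_I(USU)=f_I(S)$. This gives

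$$
0\le f_P(\operatorname{dg}S)-\operatorname{av}f_P(USU)\le2\{f_I(\operatorname{dg}S)-f_I(S)\}=2\sum_v(r_v-R_{vv}).
$$

Take $P=P_j$, multiply by $|\beta_j|$ and sum over $j$.

**Part (ii).** Let $Y=O|Y|$ be a polar decomposition of a square matrix, with $O$ orthogonal. Since $|Y|$ is symmetric,

$$
\Bigl\|\frac{Y-Y^\top}2\Bigr\|_{\rm F}^2\le\bigl\|(O-I)|Y|\bigr\|_{\rm F}^2
\le\|Y\|\,\bigl\|(O-I)|Y|^{1/2}\bigr\|_{\rm F}^2=2\|Y\|\,(\|Y\|_*-\operatorname{tr}Y).
$$

Take $Y=(I+sU)R$. Then $\|Y\|\le2C$, $\operatorname{av}\operatorname{tr}Y=\operatorname{tr}R$ and $Y-Y^\top=s(UR-RU)$. Moreover, $\operatorname{av}\|UR-RU\|_{\rm F}^2=2\sum_vo_v^2$. Averaging the display gives $(s^2/2)\sum_vo_v^2\le4Ch(S)$.

**Part (iii).** Let $S\ne0$ be a global minimizer, and let $V$ be its range. Write $P_V$ for the compression of a matrix $P$ to $V$. On matrices supported on $V$, the function $f_P$ agrees with $f_{P_V}$. We may therefore work on $V$, where $S$ is positive definite and stationary.

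Let $T_U$ be the transport map from $S$ to $\{(I+sU)^2\}_V$. Stationarity reads

$$
I=2\nabla g_1(S)-\Lambda(\operatorname{av}T_U-R^{-1}).
$$

By Lemma 1, the transport map from $S$ to any $0\prec P\preceq4I$ lies between $0$ and $2R^{-1}$. Hence $2\nabla g_1(S)\preceq CR^{-1}$.

Put $\lambda=\|R\|$. Then

$$
\{(I+sU)_V\}^2\preceq\{(I+sU)^2\}_V=T_UST_U\preceq\lambda^2T_U^2.
$$

Operator monotonicity of the square root gives $T_U\succeq(I+sU)_V/\lambda$. Averaging, $\operatorname{av}T_U\succeq I/\lambda$.

Evaluate the stationarity equation as a quadratic form at a unit eigenvector of $R$ with eigenvalue $\lambda$. The form of $\operatorname{av}T_U-R^{-1}$ is nonnegative there, so $1\le C/\lambda$. ∎

## E. Technical lemmas

**Proof of Lemma 1.** For $Y\succ0$, we have $Y^{-1/2}=(2/\pi)\int_0^\infty(Y+t^2I)^{-1}dt$. Taking $Y=Q^{1/2}SQ^{1/2}$ gives

$$
T_S^Q=\frac2\pi\int_0^\infty\Gamma_Q(t)\,dt,\qquad\Gamma_Q(t)=(S+t^2Q^{-1})^{-1}.\tag{16}
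$$

The integrand and its derivative in $S$ are locally uniformly integrable. Hence, for symmetric $E$,

$$
\nabla^2f_Q(S)[E,E]=-\frac1\pi\int_0^\infty\operatorname{tr}(E\Gamma_QE\Gamma_Q)\,dt\le0.
$$

If $Q\succeq P$, then $\Gamma_Q\succeq\Gamma_P\succ0$, which proves the ordering of the transport maps. Furthermore,

$$
\operatorname{tr}(E\Gamma_QE\Gamma_Q)-\operatorname{tr}(E\Gamma_PE\Gamma_P)
=\operatorname{tr}\{E(\Gamma_Q-\Gamma_P)E(\Gamma_Q+\Gamma_P)\}\ge0.
$$

Thus $f_P$ and $f_Q-f_P$ are concave on $\mathbb S^d_{++}$. Continuity extends this to $\mathbb S^d_+$. ∎

The last lemma is the matrix form of the strong convexity argument behind the variance inequality of Chewi et al. (2020).

**Lemma 4.** *For $S\succ0$ and $S'\succeq0$, we have $D(S',S)\ge\lambda_{\min}(T_S^B)\,W^2(S',S)$.*

*Proof.* Put $Z=T_S^B$ and $Y=Z^{-1}B^{1/2}$, so that $YY^\top=S$. By polar decomposition, there is $Y'$ with $Y'Y'^\top=S'$ and $\operatorname{tr}(B^{1/2}Y')=f_B(S')$. Expanding the square gives

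$$
D(S',S)=\|Z^{1/2}(Y'-Y)\|_{\rm F}^2\ge\lambda_{\min}(Z)\|Y'-Y\|_{\rm F}^2\ge\lambda_{\min}(Z)W^2(S',S).\qquad∎
$$
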